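# MINIMAX SCALING OF METROPOLIS–HASTINGS ALGORITHMS WITH BLIND PROPOSALS FOR I.I.D. TARGETS ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

> On a smooth product target with $n$ identical factors $f$, the random walk Metropolis algorithm evolves on the time scale $n$. Its proposal is blind, meaning that it makes no use of $f$. We determine how much can be gained from an arbitrary blind proposal combined with an arbitrary reversible acceptance rule.
>
> Here $f$ is a density on a circle of length one, bounded below by a fixed positive constant, with Fisher information at most $I$. The chain is stationary. It is judged by the largest autocorrelation of an empirical Fourier coefficient, in the worst case over $f$.
>
> The best time scale is $(6In/\pi^2)^{1/3}$, and the best decay rate on this scale is exactly $\max_l 2l^2\Phi(-l/2)\approx1.3257$. Every asymptotically optimal algorithm has limiting acceptance rate 0.234 on the least favourable targets. The same holds on a time scale of order $n^{1/(2s+1)}$ when $\sqrt f$ ranges over a Sobolev ball of order $s$.

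*Key words and phrases.* Metropolis–Hastings algorithm, optimal scaling, minimax lower bound, Pinsker's constant.

## 1. Introduction

Roberts, Gelman and Gilks (1997) studied the Gaussian random walk Metropolis algorithm for the target

$$\pi_f(\mathbf x)=\prod_{i=1}^n f(x_i).\tag{1.1}$$

They showed that each component approaches a diffusion on the time scale $n$. The largest speed of this diffusion is $1.3/I$, where $I=\int f'^2/f$, and it is obtained by accepting 23.4% of the proposals. Their optimization is over a single variance, and the resulting proposal depends on $f$ only through $I$. This raises the question of what can be achieved by optimizing over *all* proposals that use so little information.

Later work has extended the acceptance rule to other targets [e.g., Sherlock and Roberts (2009), Yang, Roberts and Rosenthal (2020)]. Shorter time scales have been obtained by putting derivatives of $f$ into the proposal [Roberts and Rosenthal (1998), Beskos et al. (2013), Dobson, Sanz-Serna and Zygalakis (2026)].

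Two papers are closer to our question. Lee and Neal (2018) redraw a block of components from a fixed density. Their time scale is again $n$, and a normal approximation leads them to 0.234. Caracciolo, Pelissetto and Sokal (1994) bound autocorrelation times from below for any proposal that is reversible for a given reference measure. Neither paper determines the best proposal for a class of targets, which is what we do here.

We work on $\mathbb T=\mathbb R/\mathbb Z$; Section 4 transfers the results to the line. Fix an integer $s\ge1$ and numbers $I>0$ and $0<b<1$. Let $\mathcal F$ be the set of probability densities on $\mathbb T$ satisfying

$$f\ge b,\qquad 4\int\big((\sqrt f)^{(s)}\big)^2\le I.\tag{1.2}$$

For $s=1$, the second condition says that the Fisher information is at most $I$.

A *blind algorithm* proposes $\mathbf Y\sim Q(\mathbf X_0,\cdot)$, where $Q$ is any Markov kernel on $\mathbb T^n$ that is the same for all $f\in\mathcal F$. It then moves to $\mathbf Y$ or stays at $\mathbf X_0$. The acceptance probability may depend measurably on $f$, $\mathbf X_0$, $\mathbf Y$ and any auxiliary variables used to generate $\mathbf Y$. We always take $\mathbf X_0\sim\pi_f$, and we require detailed balance, that is, symmetry of

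$$J_f(d\mathbf x,d\mathbf y)=\mathbb P[\mathbf X_0\in d\mathbf x,\ \mathbf Y\in d\mathbf y,\ \mathbf Y\text{ is accepted}].$$

The total mass of $J_f$ is the acceptance rate $A_n(f)$.

In this generality one cannot judge an algorithm by its first component, since merely permuting the components would appear to be perfect. We therefore follow the empirical distribution. Let $e_0=1$, $e_{2\nu-1}(x)=\sqrt2\cos2\pi\nu x$ and $e_{2\nu}(x)=\sqrt2\sin2\pi\nu x$, so that $e_j$ has frequency $\nu_j=\lceil j/2\rceil$. For $j\geq1$, put

$$T_j(\mathbf x)=n^{-1/2}\sum_{i=1}^ne_j(x_i),\qquad r_{f,j}(q)=\operatorname{Corr}\big(T_j(\mathbf X_0),T_j(\mathbf X_q)\big).$$

For a random walk with proposal variance $l^2/n$ and fixed $j$, the mean square increment of $T_j$ is $O(1/n)$. Its time scale is therefore at least of order $n$ by this criterion as well.

Define

$$K=\left(\frac{(s+1)(2s+1)}{2s(2\pi)^{2s}}\,In\right)^{1/(2s+1)},\qquad \tau_n=\frac{4s}{s+1}K,\qquad w_j=\big(1-(\nu_j/K)^s\big)_+ .\tag{1.3}$$

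When $s=1$, we have $\tau_n=(6In/\pi^2)^{1/3}$. Our criterion is

$$R_n(t)=\sup_{f\in\mathcal F}\ \sup_{j\ge1}\ \big|r_{f,j}(\lfloor t\tau_n\rfloor)\big|.$$

Let $\Phi$ be the standard normal distribution function, and write

$$a(l)=2\Phi(-l/2),\qquad \kappa=\max_{l>0}l^2a(l)\approx1.3257.$$

By strict log-concavity the maximizer $\hat l\approx2.38$ is unique, and $a(\hat l)\approx0.234$.

Our algorithm uses the fact that its current state is a sample from $f$. Given points $Z_1,\dots,Z_{n'}$, define a density $g$ as follows. Let $L=2\lceil K\log n\rceil$ and $\omega=n^{-1/2}\log n$, and let $\operatorname{st}(y)=\operatorname{sgn}(y)(|y|-\omega)_+$ denote soft thresholding. Set

$$\tilde f=\sum_{j=0}^L\Big(\frac1{n'}\sum_{i=1}^{n'}e_j(Z_i)\Big)e_j,\qquad y_j=\int e_j\sqrt{\tilde f_+},$$

$$\hat\psi=\sum_{j=0}^L\big[w_jy_j+\operatorname{st}\big((1-w_j)y_j\big)\big]e_j,\qquad g=\hat\psi^2\Big/\int\hat\psi^2.\tag{1.4}$$

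Since $y_0>0$, the function $\hat\psi$ is a nonzero trigonometric polynomial, so $g>0$ almost everywhere.

Fix $l>0$ and $0<\delta<1$. Let $m=\lfloor\delta n\rfloor$ and $k=\lceil l^2n/\tau_n\rceil$, and take $n$ large enough that $k\le m$. One iteration from $\mathbf x$ has three steps.

1. Choose a uniform $m$-subset $B$ of the indices, and then a uniform $k$-subset $S$ of $B$.
2. Compute $g$ from the $n'=n-m$ components outside $B$.
3. Propose independent values $Y_i\sim g$ for $i\in S$, and accept them jointly with probability $1\wedge\prod_{i\in S}f(Y_i)g(x_i)/\big(f(x_i)g(Y_i)\big)$.

Given $B$ and $S$, this is a Metropolis–Hastings update that leaves $g$ unchanged. It therefore defines a blind algorithm.

**THEOREM 1.1.** *Let $\rho_0=2s/((2s+1)(1-\delta))$ and $h(l,\rho)=l^2a(l\sqrt\rho)$. For the algorithm above there are numbers $\rho_n(f)\in[\rho_0,1/(1-\delta)]$ with the following properties.*

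(i) *For each $t>0$, uniformly in $f\in\mathcal F$ and $j\ge1$,*

$$A_n(f)=a\big(l\sqrt{\rho_n(f)}\big)+o(1),\qquad r_{f,j}(\lfloor t\tau_n\rfloor)=e^{-t\,h(l,\rho_n(f))}+o(1).$$

(ii) *For fixed $f\in\mathcal F$, we have $\rho_n(f)\to\rho_0$. The first component of $\mathbf X_{\lfloor t\tau_n\rfloor}$ converges weakly, in the Skorokhod topology, to the stationary process that is redrawn from $f$ at rate $h(l,\rho_0)$.*

The function $h$ is the speed function of Roberts, Gelman and Gilks (1997), with a normalized estimation error in place of the Fisher information. Our second result shows that its maximum limits every blind algorithm.

**THEOREM 1.2.** *There are probability measures $\Pi_n$, carried by infinitely differentiable members of $\mathcal F$, such that every sequence of blind algorithms has the following properties.*

(i) *For all $t>0$, $\liminf_nR_n(t)\ge e^{-\kappa t}$.*

(ii) *If $R_n(t)\to e^{-\kappa t}$ for some $t>0$, then $\int|A_n(f)-a(\hat l)|\,\Pi_n(df)\to0$.*

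Taking $l=\hat l\sqrt{1-\delta}$ in Theorem 1.1 gives $h\ge(1-\delta)\kappa$. Since $\delta$ is arbitrary, the two bounds meet.

**COROLLARY 1.3.** *For every $t>0$, the infimum of $R_n(t)$ over all blind algorithms converges to $e^{-\kappa t}$.*

Thus, for this class and criterion, the time scale $n$ can be reduced to $\tau_n$ and no further, while the constants 1.3 and 0.234 survive. By Theorem 1.2(ii), the acceptance rate is forced by optimality, whatever the form of the proposal.

The lower bound is a worst-case statement, and its targets and frequencies vary with $n$. No such bound can hold for a single target, since $Q$ could propose from $\pi_f$ itself. We count iterations, each of which uses one ratio of target densities, and we do not count the work of computing $g$.

Several ingredients are borrowed.

- The weights $w_j$ and the Gaussian prior in Section 3 are due to Pinsker (1980). For their use in density estimation see Efroimovich and Pinsker (1982), and for the role of $\sqrt f$ see Nussbaum (1996).
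- Soft thresholding is from Donoho and Johnstone (1994).
- Step 3 is the block update of Lee and Neal (2018).
- Building a proposal from the other components is a familiar device in ensemble samplers [e.g., Clarté, Diez and Feydy (2022), Lindsey, Weare and Zhang (2022)].

## 2. Proof of Theorem 1.1

To prove uniform statements, we let $f\in\mathcal F$ and $j$ depend arbitrarily on $n$. Constants $C$ may depend on $s,I,b,l,\delta$. For functions on $\mathbb T$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure.

Put $\varepsilon^2=\tau_n/(2n)$, so that $\varepsilon\asymp K^{-s}$ and $2k\varepsilon^2\to l^2$. From (1.3),

$$\sum_jw_j\sim\frac{\tau_n}2,\qquad \frac1n\sum_jw_j^2\sim\frac{2s}{2s+1}\varepsilon^2,\qquad \frac I{(2\pi K)^{2s}}=\frac{\varepsilon^2}{2s+1}.\tag{2.1}$$

Write $\psi=\sqrt f$ and $\psi_i=\langle\psi,e_i\rangle$. By (1.2), both $\psi$ and $1/\psi$ have derivatives bounded in $L^2$. Their Fourier coefficients are therefore absolutely summable, with sum at most $C$, and the same holds after multiplication by any $e_j$. Also $f\le C$ and $\|f^{(s)}\|\le C$.

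Let $\beta_i=(1-w_i)\psi_i$. Since $1-w_i\le(\nu_i/K)^s$, conditions (1.2) and (2.1) give $4\sum\beta_i^2\le\varepsilon^2/(2s+1)$. Let $\beta^*$ be the function with coefficients $\beta_i-\operatorname{st}(\beta_i)$, whose moduli are $|\beta_i|\wedge\omega$. Define

$$\rho_n(f)=\rho_0+4\|\beta^*\|^2/\varepsilon^2 .$$

This lies in the stated interval. For fixed $f$, dominated convergence gives

$$\|\beta^*\|^2/\varepsilon^2\le C\sum_i\big(\nu_i^{2s}\psi_i^2\wedge\omega^2K^{2s}\big)\to0,$$

so $\rho_n(f)\to\rho_0$.

The first lemma says that the error of $g$ has an asymptotically deterministic size and is not aligned with any one Fourier mode.

**LEMMA 2.1.** *Let $Z_1,\dots,Z_{n'}$ be independent with density $f$, and let $\lambda=\log(g/f)$. For any sequence $j=j_n\ge0$,*

$$\|\lambda\|_\infty=o_P(1),\qquad \int\lambda^2f=\varepsilon^2\big(\rho_n(f)+o_P(1)\big),\qquad \int e_j\lambda f=o_P(\varepsilon).$$

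PROOF. We first linearize the square root. Let $\xi=\tilde f-\mathbb E\tilde f$. Then

$$\mathbb E\|\xi\|^2\le CL/n\le C\varepsilon^2\log n,\qquad \|\mathbb E\tilde f-f\|\le CL^{-s}=o(\varepsilon),$$

and

$$\|\tilde f-f\|_\infty\le\sqrt{2L}\,\|\xi\|+CL^{1/2-s}=O_P(K^{-1/2}\log n).$$

Since $f\ge b$, Taylor's formula yields, in $L^2$,

$$\sqrt{\tilde f_+}=\psi+\zeta+o_P(\varepsilon),\qquad \zeta=\xi/(2\psi).\tag{2.2}$$

Let $\mathsf P_L$ be the orthogonal projection onto the span of $e_0,\dots,e_L$. For nonrandom $v$, the variable $\langle\zeta,v\rangle$ is the centred sample mean of $\mathsf P_L(v/2\psi)$. Hence

$$\mathbb E\langle\zeta,v\rangle^2\le C\|v\|^2/n.\tag{2.3}$$

The functions $v_i=\mathsf P_L(e_i/2\psi)$ are uniformly bounded, so $\zeta_i=\langle\zeta,e_i\rangle$ satisfies $\mathbb E\zeta_i^4\le C/n^2$.

Next we treat the thresholding. The bracket in (1.4) is a 1-Lipschitz function of $y_i$. By (2.2), replacing each $y_i$ with $\psi_i+\zeta_i$ therefore changes $\hat\psi$ by $o_P(\varepsilon)$ in $L^2$. The difference

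$$\operatorname{st}\big(\beta_i+(1-w_i)\zeta_i\big)-\operatorname{st}(\beta_i)$$

has modulus at most $|\zeta_i|$, and it vanishes unless $|\beta_i|+|\zeta_i|>\omega$. Its square is thus at most $2\zeta_i^2(\beta_i^2+\zeta_i^2)/\omega^2$. The expected sum of these squares over $i\le L$ is at most

$$C\omega^{-2}\big(\varepsilon^2/n+L/n^2\big)\le C\varepsilon^2/\log n.$$

Also $\sum_{i>L}\psi_i^2=o(\varepsilon^2)$. With $z=\sum_iw_i\zeta_ie_i$, we conclude that

$$\hat\psi-\psi=z-\beta^*+o_P(\varepsilon)\quad\text{in }L^2.\tag{2.4}$$

We now find the size of $z$. If $\nu_i\le K$, the derivative of $e_i/2\psi$ has norm at most $CK$, so $\|v_i-e_i/2\psi\|\le CK/L\to0$. The variance of $e_i/2\psi$ under $f$ is $(1-\psi_i^2)/4$. As $\sum\psi_i^2=1$, (2.1) gives

$$4\,\mathbb E\|z\|^2\sim\frac1{n'}\sum_iw_i^2\sim\rho_0\varepsilon^2 .$$

Moreover, $n'z$ is a sum of $n'$ independent copies of a centred random function $\chi$, with $\|\chi\|^2\le CK$ and $\mathbb E\langle\chi,v\rangle^2\le C\|v\|^2$. If $\chi'$ is an independent copy, then

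$$\operatorname{Var}\|n'z\|^2\le n\,\mathbb E\|\chi\|^4+2n^2\,\mathbb E\langle\chi,\chi'\rangle^2\le C(nK^2+n^2K)=o(n^2K^2).$$

So $4\|z\|^2/\varepsilon^2\to\rho_0$ in probability. By (2.3), $\langle z,\beta^*\rangle=o_P(\varepsilon^2)$. Consequently,

$$4\|\hat\psi-\psi\|^2=\varepsilon^2\big(\rho_n(f)+o_P(1)\big).\tag{2.5}$$

By (2.3) again, $\langle e_j\psi,z\rangle=O_P(n^{-1/2})$. The coefficients of $\beta^*$ are bounded by $\omega$, so $|\langle e_j\psi,\beta^*\rangle|\le C\omega=o(\varepsilon)$. Hence (2.4) gives

$$\langle e_j\psi,\hat\psi-\psi\rangle=o_P(\varepsilon).\tag{2.6}$$

The case $j=0$ shows that $\|\hat\psi\|^2=1+o_P(\varepsilon)$. Finally,

$$\|\hat\psi-\psi\|_\infty\le C\sqrt L\,\|\hat\psi-\psi\|+C\sum_{i>L}|\psi_i|=o_P(1).$$

Expanding $\lambda=2\log(|\hat\psi|/\psi)-\log\|\hat\psi\|^2$, we get $\|\lambda\|_\infty=o_P(1)$ and $\psi\lambda=2(\hat\psi-\psi)+o_P(\varepsilon)$ in $L^2$. The remaining assertions follow from (2.5) and (2.6). □

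We next freeze $g$. Let $P_g$ be the kernel on $\mathbb T^m$ that applies step 3 to a uniform $k$-subset of the components.

**LEMMA 2.2.** *Let $g$ and $\phi$ be nonrandom and depend on $n$. Assume that $g$ is an almost everywhere positive density, that $\phi$ is uniformly bounded, and that $\int\phi f=0$. Let $G(\mathbf x)$ be either $m^{-1/2}\sum_{i\le m}\phi(x_i)$ or $\phi(x_1)$. Then $(m/k)(G-P_gG)$ is bounded in $L^2(f^{\otimes m})$, uniformly in $g$.*

*Suppose further that $\lambda=\log(g/f)$ satisfies*

$$\|\lambda\|_\infty\to0,\qquad 2k\int\lambda^2f\to\sigma^2\in(0,\infty),\qquad \sqrt k\int\phi\lambda f\to0.\tag{2.7}$$

*Then the acceptance rate tends to $a(\sigma)$, and $(m/k)(G-P_gG)-a(\sigma)G\to0$ in $L^2(f^{\otimes m})$.*

PROOF. Let $X_1,\dots,X_k,X_1',\dots,X_k'$ be independent with density $f$, and put

$$M=\exp\Big(\sum_{i\le k}\lambda(X_i)\Big)\wedge\exp\Big(\sum_{i\le k}\lambda(X_i')\Big).$$

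This is the density, with respect to $f^{\otimes k}$, of an accepted move from $X$ to $X'$. In particular, the acceptance rate is $\mathbb EM$.

Take the first choice of $G$, and define

$$\Gamma(X)=\mathbb E\Big[M\sum_{i\le k}\big(\phi(X_i)-\phi(X_i')\big)\,\Big|\,X\Big],\qquad \Gamma_1(x)=\mathbb E[\Gamma\mid X_1=x].$$

The function $\Gamma$ is the difference between $\sum_{i\le k}\phi(X_i)$ and its image under a Markov kernel preserving $f^{\otimes k}$. Hence $\mathbb E\Gamma=0$ and $\mathbb E\Gamma^2\le Ck$.

We have $G-P_gG=m^{-1/2}U$, where $U$ is the average of $\Gamma$ over all $k$-subsets of the $m$ components. In the orthogonal decomposition of a $U$-statistic [Hoeffding (1948)], this averaging multiplies the squared norm of the part of order $p$ by $\binom kp/\binom mp\le(k/m)^p$. Therefore

$$\mathbb EU^2\le\frac{Ck^2}m,\qquad \mathbb E\Big(U-\frac km\sum_{i\le m}\Gamma_1(x_i)\Big)^2\le\frac{Ck^3}{m^2}.$$

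The first inequality gives the uniform bound. Since $k/m\to0$, the second reduces the convergence claim to

$$\Gamma_1-a(\sigma)\phi\to0\quad\text{in }L^2(f).\tag{2.8}$$

To prove (2.8), set

$$W=\sum_{i=2}^k\lambda(X_i),\qquad W'=\sum_{i=2}^k\lambda(X_i'),\qquad V=k^{-1/2}\sum_{i=2}^k\big(\phi(X_i)-\phi(X_i')\big).$$

We may assume that $\int\phi^2f$ converges. From $\int e^\lambda f=1$ we get $\int\lambda f\sim-\frac12\int\lambda^2f$. By (2.7) and the Lindeberg theorem, $(V,W,W')$ converges in law to three independent normal variables. The first is centred, and the other two are $N(-\sigma^2/4,\sigma^2/2)$. The moments $\mathbb EV^4$ and $\mathbb Ee^{4W}$ are bounded, which provides the uniform integrability needed below.

In particular, $\mathbb E[e^W\wedge e^{W'}]\to2\Phi(-\sigma/2)$. Since $M/(e^W\wedge e^{W'})\to1$ uniformly, we obtain $\mathbb EM\to a(\sigma)$ and, uniformly in $x$,

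$$\mathbb E\big[M(\phi(x)-\phi(X_1'))\mid X_1=x\big]=a(\sigma)\phi(x)+o(1).\tag{2.9}$$

The rest of $\Gamma_1(x)$ equals $\sqrt k\,\mathbb EH(\lambda(x),\lambda(X_1'))$, where

$$H(u,v)=\mathbb E\big[V\,(e^{W+u}\wedge e^{W'+v})\big].$$

Exchanging the two samples shows that $H(v,v)=0$. Thus

$$H(u,v)=\int_v^u\mathbb E\big[Ve^{W+p}\,\mathbf 1\{W+p<W'+v\}\big]\,dp.$$

Along any sequences $p,v\to0$, the integrand tends to zero. This is because the limit of $V$ is centred and independent of the other two limits, which are almost surely distinct. Hence $|H(u,v)|\le o(1)|u-v|$ uniformly for $|u|,|v|\le\|\lambda\|_\infty$. Since $k\int\lambda^2f$ is bounded, the rest of $\Gamma_1$ tends to zero in $L^2(f)$. This proves (2.8).

For $G=\phi(x_1)$, the function $(m/k)(G-P_gG)$ is, given $x_1$, a $U$-statistic of order $k-1$ in the other $m-1$ components. Its kernel is bounded by $2\|\phi\|_\infty$, which gives the uniform bound. Its conditional variance is $O(k/m)$, and its conditional mean is (2.9). This gives the convergence. □

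PROOF OF THEOREM 1.1. Passing to a subsequence, assume that $\rho_n(f)\to\rho$. Put $\sigma=l\sqrt\rho$ and $h=h(l,\rho)$. Let $P$ be the kernel of the algorithm and $P_B$ its kernel given $B$. Take $\phi=e_j-\int e_jf$, and set

$$G=n^{-1/2}\sum_{i\le n}\phi(x_i),\qquad G_B=n^{-1/2}\sum_{i\in B}\phi(x_i).$$

Note that $G-P_BG=G_B-P_BG_B$.

Condition on the components outside $B$. By Lemma 2.1, (2.7) holds uniformly on events whose probability tends to one. On these events we use the convergence in Lemma 2.2, and off them we use its uniform bound. This gives

$$\frac mk(G-P_BG)-a(\sigma)G_B\to0\quad\text{in }L^2(\pi_f),$$

with a norm that does not depend on $B$. It also gives $A_n(f)\to a(\sigma)$.

The average of $G_B$ over $B$ is $(m/n)G$, and $\tau_nk/n\to l^2$. Therefore

$$\|PG-(1-h/\tau_n)G\|_{L^2(\pi_f)}=o(1/\tau_n).$$

As $P$ is a contraction, telescoping gives

$$\|P^qG-e^{-ht}G\|_{L^2(\pi_f)}\to0\qquad\text{whenever }q/\tau_n\to t.\tag{2.10}$$

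Since $\operatorname{Var}G\ge b$, part (i) follows.

For (ii), apply the same argument to $G=\phi(x_1)$, with $\phi$ bounded and centred and $G_B=\mathbf 1\{1\in B\}G$. Then (2.10) and the Markov property identify the limiting finite-dimensional distributions, by induction on the number of time points. The first component can move only when $1\in S$. These events are independent across iterations and have probability $k/n\sim l^2/\tau_n$. Together with compactness of $\mathbb T$, this gives tightness. □

## 3. Proof of Theorem 1.2

We put a prior on $f$ under which the posterior, given the state of the chain, is almost Gaussian. A blind proposal shifts the centre of this posterior without knowing on which side the true parameter lies. Detailed balance then bounds the chance of acceptance by twice the probability of a half-space. For spherically symmetric targets and random walk proposals, a half-space argument of this kind appears in Sherlock and Roberts (2009). Here we apply it in the parameter space.

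Fix $0<\eta<1/2$. Positive constants $c,C$ may now depend on $\eta$, and $n$ is taken large. Let $\mathcal M=\{j:\eta K\le\nu_j<K\}$. For $\theta\in\mathbb R^{\mathcal M}$, put

$$u_\theta=n^{-1/2}\sum_{j\in\mathcal M}\theta_je_j,\qquad \Lambda(\theta)=\log\int e^{u_\theta},\qquad f_\theta=e^{u_\theta-\Lambda(\theta)}.$$

The norm $|\theta|_*=\|u_\theta^{(s)}\|$ satisfies $|\theta|_*\asymp K^{-1/2}|\theta|$.

Let $\gamma$ be the law of independent variables $\theta_j\sim N(0,w_j/(1-w_j))$. Their variances are at most $\eta^{-s}$, and (1.3) gives

$$\mathbb E_\gamma|\theta|_*^2\to I_\eta:=I\,\frac{(s+1)(2s+1)}s\int_\eta^1(x^s-x^{2s})\,dx<I.$$

Choose $I_\eta<I'<I''<I$, and let $E'=\{|\theta|_*^2\le I'\}$ and $E''=\{|\theta|_*^2\le I''\}$. Gaussian concentration gives $\gamma(E')\ge1-e^{-cK}$. Our prior is

$$\Pi(d\theta)\ \propto\ \mathbf 1_{E''}(\theta)\,e^{n\Lambda(\theta)-|\theta|^2/2}\,\gamma(d\theta).$$

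The likelihood is $\pi_{f_\theta}(\mathbf x)=\exp\{\sum_j\theta_jT_j(\mathbf x)-n\Lambda(\theta)\}$. The posterior $\Pi(\cdot\mid\mathbf x)$ is therefore exactly the Gaussian law

$$p_{\mathbf x}=\bigotimes_{j\in\mathcal M}N\big(w_jT_j(\mathbf x),\,w_j\big)$$

conditioned on $E''$. Write $\bar\pi=\int\pi_{f_\theta}\,\Pi(d\theta)$.

**LEMMA 3.1.** *Uniformly over $\theta\in E''$, we have $\|f_\theta-1\|_\infty\to0$, and $f_\theta\in\mathcal F$ for large $n$. Outside a set of $\bar\pi$-measure at most $e^{-cK}$,*

$$p_{\mathbf x}(E'')\ge\Phi(c\sqrt K-1).$$

PROOF. On $E''$ we have $|\theta|^2\le CK$. Hence

$$\|u_\theta\|\le CK^{-s},\qquad \|u_\theta\|_\infty\le CK/\sqrt n\to0.$$

This shows that $f_\theta\to1$ uniformly, and in particular that $f_\theta\ge b$ eventually.

The function $2(\sqrt{f_\theta})^{(s)}/\sqrt{f_\theta}$ equals $u_\theta^{(s)}$ plus a fixed linear combination of products. Each product contains at least two derivatives of $u_\theta$, with total order $s$. By Bernstein's inequality for trigonometric polynomials, its $L^2$ norm is at most $CK^s\|u_\theta\|\,\|u_\theta\|_\infty=o(1)$. Since $I''<I$, it follows that $f_\theta\in\mathcal F$.

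Because $\int u_\theta=0$, we also have $n\Lambda(\theta)=|\theta|^2/2+o(K)$ uniformly on $E''$. Therefore $\Pi(E')\ge1-e^{-cK}$. By Markov's inequality, $\Pi(E'\mid\mathbf x)\ge1/2$ outside a set of exponentially small $\bar\pi$-measure.

Fix such an $\mathbf x$, and write $p_{\mathbf x}(E')=\Phi(z)$. The set $E''$ contains the Euclidean $c\sqrt K$-neighbourhood of $E'$, and the variances of $p_{\mathbf x}$ are at most one. The Gaussian isoperimetric inequality [Borell (1975)] gives

$$\Phi(z+c\sqrt K)\le p_{\mathbf x}(E'')\le2\Phi(z).$$

By log-concavity of $\Phi$, the ratio $\Phi(z+c\sqrt K)/\Phi(z)$ decreases in $z$. For large $n$ it exceeds 2 at $z=-1$. Hence $z>-1$, which proves the claim. □

Define

$$D(\mathbf x,\mathbf y)^2=\sum_{j\in\mathcal M}w_j\big(T_j(\mathbf x)-T_j(\mathbf y)\big)^2,\qquad \mu(d\mathbf x,d\mathbf y)=\bar\pi(d\mathbf x)\,Q(\mathbf x,d\mathbf y).$$

**LEMMA 3.2.** *For every blind algorithm and every bounded symmetric function $F\ge0$ on $\mathbb T^n\times\mathbb T^n$,*

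$$\int\Pi(d\theta)\int F\,dJ_{f_\theta}\ \le\ \frac1{\Phi(c\sqrt K-1)}\int F\,a(D)\,d\mu+2e^{-cK}\sup F.$$

PROOF. Let $\iota_\theta(\mathbf x,\mathbf y)$ be $1$, $1/2$ or $0$ according as the density $p_{\mathbf x}(\theta)$ is less than, equal to or greater than $p_{\mathbf y}(\theta)$. Then $\iota_\theta(\mathbf x,\mathbf y)+\iota_\theta(\mathbf y,\mathbf x)=1$. The measure $J_{f_\theta}$ is symmetric and is dominated by $\pi_{f_\theta}(d\mathbf x)Q(\mathbf x,d\mathbf y)$, so

$$\int F\,dJ_{f_\theta}=2\int F\iota_\theta\,dJ_{f_\theta}\le2\int F\iota_\theta\ \pi_{f_\theta}(d\mathbf x)\,Q(\mathbf x,d\mathbf y).$$

Since $Q$ does not depend on $\theta$, the $\Pi$-average of the right side is

$$2\int F(\mathbf x,\mathbf y)\Big[\int\iota_\theta(\mathbf x,\mathbf y)\,\Pi(d\theta\mid\mathbf x)\Big]\,d\mu .$$

The Gaussian laws $p_{\mathbf x}$ and $p_{\mathbf y}$ have the same covariance, and the Mahalanobis distance between their means is $D$. Thus $\int\iota_\theta\,dp_{\mathbf x}=\Phi(-D/2)$, also when $D=0$. The bracket is therefore at most $1\wedge\big(\Phi(-D/2)/p_{\mathbf x}(E'')\big)$, and Lemma 3.1 completes the proof. □

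PROOF OF THEOREM 1.2. None of the error terms above depends on the algorithm. We may therefore let $\eta=\eta_n\to0$ slowly enough that the law $\Pi_n$ of $f_\theta$ has three properties. It is carried by $\mathcal F$, we have $f\to1$ uniformly on its support, and

$$\int\Pi_n(df)\int F\,dJ_f\le(1+o(1))\int F\,a(D)\,d\mu+n^{-3}\sup F.\tag{3.1}$$

By (2.1), we now have $2\sum_{j\in\mathcal M}w_j\sim\tau_n$. Note also that $D^2\le Cn^2$.

Put

$$\kappa_n=\tau_n\inf_{f\in\mathcal F,\ j\ge1}\big(1-r_{f,j}(1)\big).$$

On the support of $\Pi_n$, $\operatorname{Var}_{\pi_f}T_j\to1$ uniformly. Hence, uniformly on that support,

$$\int D^2\,dJ_f=2\sum_{j\in\mathcal M}w_j\big(1-r_{f,j}(1)\big)\operatorname{Var}_{\pi_f}T_j\ \ge\ (1-o(1))\,\kappa_n.\tag{3.2}$$

Taking $F=D^2$ in (3.1), we find that

$$(1-o(1))\,\kappa_n\le\int D^2a(D)\,d\mu+o(1)\le\kappa+o(1).\tag{3.3}$$

By reversibility, $r_{f,j}(q)$ is the $q$th moment of a probability measure on $[-1,1]$. This measure gives mass at most $1-r_{f,j}(1)$ to $[-1,0)$. Jensen's inequality therefore gives

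$$r_{f,j}(q)\ge\big(r_{f,j}(1)_+\big)^q-\big(1-r_{f,j}(1)\big).$$

Consequently $R_n(t)\ge e^{-\kappa_nt}-o(1)$. Together with (3.3), this proves (i).

Under the hypothesis of (ii), the same inequalities force $\kappa_n\to\kappa$ and $\int D^2a(D)\,d\mu\to\kappa$. The function $l^2a(l)$ has a unique maximum and vanishes at infinity, so $D\to\hat l$ in $\mu$-probability. Taking $F=1$ in (3.1) gives

$$\limsup_n\int A_n\,d\Pi_n\le a(\hat l).\tag{3.4}$$

Next fix $l'>\hat l$ and take $F=D^2\mathbf 1\{D>l'\}$. Then (3.1) shows that $\int F\,dJ_f\to0$ in $L^1(\Pi_n)$, while (3.2) gives

$$l'^2A_n(f)\ge\kappa-o(1)-\int F\,dJ_f .$$

Let $n\to\infty$ and then $l'\downarrow\hat l$. Since $\kappa/\hat l^2=a(\hat l)$, we obtain $\int(a(\hat l)-A_n)_+\,d\Pi_n\to0$. Combined with (3.4), this proves (ii). □

## 4. Extensions

We record two consequences of the arguments above and then state what they leave open.

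1. *Targets on the line.* Blindness is preserved by a change of variables that does not involve $f$. Apply $x\mapsto\Phi(x)$ to each component. Theorem 1.1(i), Theorem 1.2 and Corollary 1.3 then hold for the densities $\Phi'(x)f(\Phi(x))$, $f\in\mathcal F$, with $e_j\circ\Phi$ in place of $e_j$. Here $I$ measures the roughness of the unknown factor $f$.

   When $f\in C^2$, the score of such a density is $-x$ plus a bounded function with bounded derivative. The hypotheses of Roberts, Gelman and Gilks (1997) then hold. So the reduction from $n$ to $\tau_n$ occurs on targets covered by their theorem.

2. *Unequal factors.* The gain comes from all components sharing one unknown density. Suppose instead that the targets are $N(\theta,\mathrm{Id})$ on $\mathbb R^n$, with $\theta$ arbitrary. Give the $\theta_i$ independent $N(0,w/(1-w))$ priors, where $0<w<1$.

   The posterior is exactly $N(w\mathbf x,w\,\mathrm{Id})$. The proof of Lemma 3.2 therefore applies without error terms, with $D^2=w|\mathbf x-\mathbf y|^2$. Letting $w\uparrow1$, we find that every blind algorithm, in every dimension, satisfies

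   $$\inf_\theta\ \mathbb E_\theta|\mathbf X_1-\mathbf X_0|^2\le\kappa.$$

   The optimally scaled random walk attains this value as $n\to\infty$. On this family, no blind proposal improves on its limiting worst-case mean square jump.

3. *What is not proved.* Inequality (3.3) shows that the worst-case spectral gap of a blind algorithm is at most $(\kappa+o(1))/\tau_n$. We do not claim a matching bound for the gap, because Theorem 1.1 controls only the Fourier coefficients and single components, in stationarity. The lower bound does not cover nonreversible acceptance rules or proposals that learn from earlier iterations. The upper bound uses $f\ge b$, and we do not know the optimal constant when $f$ may vanish.
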